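\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\bf Sharp Growth Rates for Depth Records of Stationary Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A curve is a depth record if it is one of the two least deep curves observed so far. Mart\'inez-Hern\'andez and Genton proposed to recognize stationarity from the logarithmic growth of the number of records. We show that their assumptions imply no sublinear rate. For any rate $o(n)$, we construct a stationary, $2$-dependent series of bounded continuous curves whose record count exceeds that rate, for both the modified band depth and the extremal depth. We then consider functions of a stationary $\rho$-mixing Markov chain whose one-step joint density, relative to the product of its marginals, is in $L^p$. For $1<p<2$, the worst growth exponent over all such series and all depths is exactly $2-p$. If $p>2$ and the density is positive, the record indicators of every depth are asymptotically independent Bernoulli$(2/t)$ variables, in total variation. Consequently, $p=3/2$ is the threshold for consistency of the record-based unit root test against this class. For Gaussian functional autoregressions of order one with operator norm below one, a Cameron--Martin condition decides whether every ranking obeys the logarithmic law.
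\end{abstract}

\noindent{\bf Some key words:} Broken sample; Functional depth; Functional unit root test; Markov chain; Record curves.

\section{Introduction}

Many monitoring systems deliver one curve per period, and a first question about a new curve is whether it is more extreme than its predecessors. For real observations, this is the subject of record theory. In an i.i.d.\ sequence without ties, the record indicators are independent and their sum grows like $\log n$ (R\'enyi, 1962). Haiman and Puri (1993), extending earlier work of Haiman, coupled the record times of stationary Gaussian sequences with those of an independent sequence, under conditions on the covariances. More recent results for dependent data are in Basrak et al.\ (2018) and Falk et al.\ (2020). In all of this work, the order of the sample space is fixed in advance.

Mart\'inez-Hern\'andez and Genton (2019), henceforth MG, defined records for curves by ranking the sample with a functional depth. Their main examples are the modified band depth (MBD) of L\'opez-Pintado and Romo (2009) and the extremal depth (ED) of Narisetty and Nair (2016). Their Proposition~1 asserts that a stationary series has $O(\log n)$ upper records if its lag-$h$ covariance operators have Hilbert--Schmidt norm $o(1/\log h)$. The power of their unit root test rests on this assertion.

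Their argument splits a finitely dependent series into independent subsequences, and uses that a record remains a record in every subsample containing it. This is correct for a fixed order. A sample depth, however, changes with the sample. The newest curve is the only one whose successor is absent, and a depth may react to that absence. We determine how large this effect can be.

We make three contributions. 1) We construct $2$-dependent series on which MBD and ED have more records than any prescribed sublinear rate, so that Proposition~1 of MG is false as stated. 2) For $\rho$-mixing Markov models with a density in $L^p$, $1<p<2$, we prove matching lower and upper bounds on the growth exponent. 3) For positive densities with $p>2$, we prove that R\'enyi's law holds asymptotically for every depth. This is much stronger than a bound of order $\log n$, and our examples show that it fails for every $p<2$.

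The upper bounds use a variant of the broken sample problem of DeGroot et al.\ (1971), in which pairs are observed without their matching. Bai and Hsing (2005) and Jiao et al.\ (2025) showed that square integrability of the density, together with a condition on the maximal correlation, governs whether dependence can be detected in a broken sample. We have to bound the chance of locating a single unmatched observation, and for the third result we need an error that is summable in the sample size. Their detection bounds do not provide this accuracy, and we use a rematching identity instead.

Section~\ref{pre} fixes the setting. Section~\ref{main} states the three results, and Section~\ref{app} applies them to the unit root test and to Gaussian autoregressions. Section~\ref{dis} discusses what remains open. The Appendix contains all proofs.

\section{Preliminaries}\label{pre}

\subsection{Dependence}

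We consider curves $X_i=F(Z_i)$ on $[0,1]$, where $F$ is measurable and $\{Z_i,\,i\in\mathbb Z\}$ is a stationary Markov chain on a standard Borel space, with marginal law $\pi$. Let $Kg(z)=\E\{g(Z_1)\mid Z_0=z\}$ and $\Pi g=\int g\,d\pi$. The adjoint $K^*$ is the transition operator of the reversed chain.

\begin{assumption}\label{A}
The pair $(Z_0,Z_1)$ has a density $k$ with respect to $\pi\otimes\pi$, and $k\in L^p(\pi\otimes\pi)$ for a given $p>1$. The chain is $\rho$-mixing, that is, $K^n\to\Pi$ in operator norm on $L^2(\pi)$.
\end{assumption}

We always include in $Z_i$ an auxiliary uniform variable, independent of everything else. This does not affect Assumption~\ref{A}, and it makes the $Z_i$ distinct. We write $S_t=\{Z_1,\ldots,Z_t\}$ for the unordered sample.

\subsection{Depths and records}

Let $\lambda$ be Lebesgue measure on $[0,1]$, and suppose that any two of $X_1,\ldots,X_t$ differ almost everywhere. The MBD of $X_i$ in this sample is $1-O_i/\binom t2$, where
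\begin{equation}\label{mbd}
O_i=\sum_{j<l,\ j,l\ne i}\sigma(i;j,l),\qquad
\sigma(i;j,l)=\lambda\{(X_j-X_i)(X_l-X_i)>0\}.
\end{equation}
The ED compares curves lexicographically, and we need only its first criterion. If the set on which a curve is the pointwise maximum or minimum of the sample has larger measure for $X_i$ than for $X_j$, then $X_i$ is strictly less deep than $X_j$.

\begin{defi}
A \emph{rule} is a measurable choice of two elements from every finite set of at least two states. Time $t\ge2$ is a \emph{record} if $Z_t$ is chosen from $S_t$. We denote the indicator of this event by $R_t$, and put $R_1=1$ and $N_n=\sum_{t\le n}R_t$.
\end{defi}

Every sample depth gives a rule: choose the two least deep curves, and break ties with the auxiliary variables, as MG suggest. They call a record an upper record if it lies above the deepest curve on a larger set than it lies below, and they assume that the two measures are never equal. We write $N_n^u$ for the number of upper records.

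\section{Growth of the Number of Records}\label{main}

We begin with the examples. Their lower bounds on $N_n$ hold however depth ties are broken.

\begin{prop}\label{lower}
The following statements hold for MBD and ED simultaneously, with continuous curves taking values in $[0,1]$.
\begin{enumerate}
\item[(a)] For every positive sequence $c_n=o(n)$, there is a strictly stationary, $2$-dependent series such that $N_n/c_n\to\infty$ almost surely. Moreover, $\lambda\{X_i>X_j\}\neq\lambda\{X_i<X_j\}$ almost surely for $i\ne j$, and $P(N_n^u\ge N_n/2-1)\ge1/2$ for all $n$.
\item[(b)] If $1<p<2$ and $0<\alpha<2-p$, there is a $2$-dependent series satisfying Assumption~\ref{A} such that $N_n/n^\alpha\to\infty$ almost surely. The same is true with ``$2$-dependent'' replaced by the requirement $k>0$.
\end{enumerate}
\end{prop}

In part (a), the covariance operators vanish beyond lag two, and there are no ties between upper and lower records at times $t\ge3$. Thus the hypotheses of Proposition~1 of MG hold, while its conclusion fails.

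In the construction, shapes are drawn from an infinite catalogue and arrive in consecutive pairs. When a shape appears for the first time, its partner is not yet in the sample, and both depths declare a record. The record count is therefore at least the number of distinct shapes, up to a finite correction. As in the urn schemes of Karlin (1967), this number can be nearly linear.

The exponent in part (b) cannot be increased, even by a rule designed with knowledge of the model.

\begin{prop}\label{upper}
Let Assumption~\ref{A} hold with $1<p\le2$. For every $\epsilon>0$ there is a constant $C$ such that, for all rules and all $t,n$,
\[
P(R_t=1)\le Ct^{1-p+\epsilon},\qquad \E N_n\le Cn^{2-p+\epsilon}.
\]
\end{prop}

Above $p=2$, a positive density restores the whole law of the independent case.

\begin{prop}\label{renyi}
Suppose that the density $k$ exists, is positive almost everywhere, and belongs to $L^p(\pi\otimes\pi)$ for some $p>2$. There are constants $C,\gamma>0$ such that, for all rules and all $t_0\ge2$,
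\[
d_{\rm TV}\Big(\mathrm{Law}\{(R_t)_{t\ge t_0}\},\ \bigotimes_{t\ge t_0}\mathrm{Bernoulli}(2/t)\Big)\le Ct_0^{-\gamma}.
\]
In particular, $N_n/\log n\to2$ almost surely, and $(N_n-2\log n)/\sqrt{2\log n}$ is asymptotically standard normal.
\end{prop}

No axiom on the depth is needed here. By the last sentence of Proposition~\ref{lower}(b), the condition $p>2$ cannot be replaced by any fixed $p<2$, even for MBD or ED.

\section{Applications}\label{app}

\subsection{The functional unit root test}

The test of MG rejects a unit root when $N_n/\sqrt n$ is below a fixed positive critical value. Propositions~\ref{lower}(b) and~\ref{upper} immediately give the following.

\begin{corollary}
Under Assumption~\ref{A} with $p>3/2$, the power of the test tends to one for every depth. For each $1<p<3/2$, there is a $2$-dependent series satisfying Assumption~\ref{A} against which the power tends to zero, for both MBD and ED.
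\end{corollary}

\subsection{Gaussian functional autoregressions}

Let $X_i=\rho X_{i-1}+\varepsilon_i$ be stationary in $L^2[0,1]$, where $\|\rho\|<1$ and the $\varepsilon_i$ are i.i.d.\ centered Gaussian with covariance operator $\Sigma$. Let $\mathcal C=\mathrm{ran}\,\Sigma^{1/2}$ be their Cameron--Martin space.

\begin{corollary}\label{gauss}
If $\rho X_0\in\mathcal C$ almost surely, then the conclusions of Proposition~\ref{renyi} hold for every rule. Otherwise, there is a rule for which $N_n=n$ for all $n$, almost surely.
\end{corollary}

Both cases occur in Model~4 of the simulation study of MG, where $\rho X_0$ is a random multiple of $\exp(s^2/2)$. Their noise with exponential covariance has $\mathcal C=H^1[0,1]$, so the logarithmic law holds for every depth. For Brownian motion or Brownian bridge noise, the elements of $\mathcal C$ vanish at zero, and the second case applies. The rule in that case is built from the model. We do not claim that MBD or ED behaves badly there.

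\section{Discussion}\label{dis}

For real data without ties, finite dependence is enough for $O(\log n)$ records. For depth records it implies no sublinear rate, and the strength of the dependence between neighboring curves becomes decisive. A rapidly growing record count is therefore not, on its own, evidence against stationarity.

We have not settled two boundary cases. At $p=2$ we obtain $\E N_n=O(n^\epsilon)$ for every $\epsilon>0$, but not R\'enyi's law. At $p=3/2$ we do not decide whether the test is consistent. Our results do not address its null distribution.

\section*{Appendix: Proofs}

Positive constants $c,C,\gamma$ may change from line to line. They never depend on the rule or on the bounded test functions below.

\pf{Proof of Proposition \ref{lower}:}

\step{Step 1: the curves.} Following Steinhaus (1936), let $(\phi_1,\phi_2):[0,1]\to[0,1]^2$ be continuous and measure preserving, for example Hilbert's curve. Put $\omega_v=\phi_1\circ\phi_2^{\circ v}$ for $v\ge0$. These functions are continuous, and under $\lambda$ they are independent and uniform.

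Let $\{V_i\}$ be any stationary ergodic sequence of labels in $\{0,1,\ldots\}$, with $P(V_0=0)=1/2$ and $P(V_0=v)>0$ for all $v$. Let $n_v(t)$ count the occurrences of $v$ among $V_1,\ldots,V_t$. By the ergodic theorem, $\zeta_v=\inf_t\max\{n_v(t),1\}/t$ is positive almost surely. Choose $\delta_v>0$ with $100\delta_v<P(V_0=v)$ and $P(\zeta_v<100\delta_v)\le2^{-v}$. The Borel--Cantelli lemma and the ergodic theorem show that, almost surely, for all large $t$,
\begin{equation}\label{good}
100\,t\delta_v\le\max\{n_v(t),1\}\quad\text{and}\quad n_v(t)\le2t/3\qquad\text{for all }v.
\end{equation}
Let the $U_i$ be i.i.d.\ uniform on $(-1,1)$, independent of the labels, and set
\[
X_i=\omega_{V_i}+\delta_{V_i}U_i\,\omega_{V_i}(1-\omega_{V_i}).
\]
Fix a realization, and view the curves as random variables on $([0,1],\lambda)$. Curves with the same label are strictly ordered almost everywhere. The families of curves with different labels are independent. Each curve has a density between $100/101$ and $100/99$.

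We claim that if \eqref{good} holds, $u=V_t$ occurs once, and $v=V_i$ occurs $n\ge2$ times, then $X_t$ is strictly less deep than $X_i$.

\step{Step 2: the claim for ED.} Let $m$ be the number of labels present. Let $f_w$ and $F_w$ be the density and distribution function of the highest curve with label $w$. This curve is the sample maximum on a set of measure
\[
\int_0^1\frac{f_w(x)}{F_w(x)}\prod_{w'}F_{w'}(x)\,dx.
\]
These $m$ numbers sum to one, and $99/101\le xf_w(x)/F_w(x)\le101/99$. Hence each lies in $[0.9/m,1.1/m]$. The same is true for minima. The curve $X_t$ is both the highest and the lowest of its label, so it is extreme on a set of measure at least $1.8/m$. For $X_i$, this measure is at most $1.1/m$.

\step{Step 3: the claim for MBD.} By \eqref{mbd},
\[
O_t-O_i=\sum_{j<l,\ j,l\notin\{i,t\}}\{\sigma(t;j,l)-\sigma(i;j,l)\}
+\sum_{l\notin\{i,t\}}\{\sigma(t;i,l)-\sigma(i;t,l)\}.
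\]
Put $\delta=\max(\delta_u,\delta_v)$. In every comparison between different labels, replace curves of label $u$ or $v$ by $\omega_u$ or $\omega_v$. One replacement moves a curve by at most $\delta/4$, so it alters the comparison on a set of measure at most $\delta/2$. Each difference in braces thus changes by at most $4\delta$, and the total change is at most $2t^2\delta\le tn/50$. After the replacements, the differences are as follows.

In the first sum, the difference is zero if neither $j$ nor $l$ has label $v$. It is nonnegative if both do, since its first term is then one. Suppose that only one, say $j$, has label $v$. The first term is $1-\int|\omega_v-X_l|\,d\lambda\ge2/3-1/400$. Since $X_j$ stays on one side of $X_i$, the second is $\int X_l\,d\lambda$ or its complement, and is at most $1/2+1/400$. So these $(n-1)(t-n-1)$ differences exceed $1/7$.

In the second sum, the difference is $1/2$ for the $n-1$ indices with label $v$, and is otherwise zero by symmetry. Altogether,
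\[
O_t-O_i\ge\frac{(n-1)(t-n)}7-\frac{tn}{50}\ge\frac{tn}{42}-\frac{tn}{50}>0.
\]

\step{Step 4: part (a).} Let the $B_i$ be i.i.d.\ fair bits. Independently, let the $\xi_i$ be i.i.d.\ with positive, nonincreasing probabilities $(q_v)_{v\ge1}$. Whenever $(B_i,B_{i+1})=(1,0)$, set $V_i=V_{i+1}=\xi_i$. These pairs do not overlap. All other times receive label $0$. The resulting series is stationary and $2$-dependent.

Suppose that $t$ is large and $V_t$ is a new label. Every earlier label, except possibly $V_1$ when it belongs to a pair starting at time $0$, has then occurred twice. By the claim, $t$ is a record. Hence $N_n$ is at least the number of distinct labels up to time $n$, minus an almost surely finite constant.

Choose $q$ with tails $\bar q_n=\sum_{v\ge n}q_v\ge\max\{(c_n/n)^{1/2},n^{-1/2}\}$ for large $n$. This is possible because every null sequence has a convex, strictly decreasing null majorant. The number of distinct labels in the first $m$ pairs stochastically dominates a Binomial$(m,\bar q_m)$ variable. By the Chernoff bound and the Borel--Cantelli lemma, it is eventually at least $m\bar q_m/2$. There are eventually more than $n/5$ pairs up to time $n$. Thus $N_n\ge cn\bar q_n$ for large $n$, and $N_n/c_n\to\infty$.

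Two curves with different labels are independent under $\lambda$ and, almost surely, strictly stochastically ordered. Together with Step 1, this gives $\lambda\{X_i>X_j\}\ne\lambda\{X_i<X_j\}$. Changing every $U_i$ to $-U_i$ produces curves whose joint $\lambda$-distribution is that of $\{1-X_i\}$. This preserves the depths and exchanges upper and lower records at all times $t\ge3$. The assertion about $N_n^u$ follows.

\step{Step 5: part (b).} The triple $(B_i,B_{i+1},V_i)$ is a Markov chain with $K^3=\Pi$. Appending independent uniform variables does not change its density. That density equals $4/q_v$ on the transitions inside a pair with label $v$, which have total probability $q_v/4$, and it is at most $4$ elsewhere. Therefore
\[
\|k\|_p^p=\E\,k(Z_0,Z_1)^{p-1}\le4^{p-1}\Big(1+\sum_vq_v^{2-p}\Big).
\]
Take $\alpha<\alpha_1<\alpha_2<2-p$ and $q_v\propto v^{-1/\alpha_2}$, so that the sum is finite. For any version of the chain with $K^3\ge\Pi/8$,
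\begin{equation}\label{seen}
P\{n_v(n)=0\}\le(1-q_v/16)^{\lfloor n/3\rfloor}.
\end{equation}
Hence, eventually, all labels $v\le n^{\alpha_1}$ appear by time $n$. This proves the first assertion.

To make the density positive, put $e(z)=2^{-1-v}$ for a state $z$ with label $v$, and define
\[
K'(z,z')=\{1-e(z)\}K(z,z')+e(z)\mu(z'),\qquad
\mu(z')=\frac{\sum_z\pi(z)e(z)K(z,z')}{\Pi e}.
\]
Then $K'$ preserves $\pi$ and has a density $0<k'\le k+1/\Pi e$. Also $K'^3\ge\Pi/8$, which gives $\rho$-mixing and \eqref{seen}.

Call $v\ge1$ broken if its first appearance is not immediately repeated. This requires one of three events. The first is $V_1=v$. The second is a $\mu$-jump out of the state $(1,0,v)$ at the first visit, which has probability $2^{-1-v}$. The third is that label $v$ is first reached by a $\mu$-jump into a state $(0,\cdot,v)$. Such a jump has probability at most $Cq_v2^{-v}$ per step, and the expected waiting time for $v$ is at most $C/q_v$ by \eqref{seen}. So $v$ is broken with probability at most $q_v+C2^{-v}$.

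Only finitely many labels are broken, and each of them eventually occurs twice. Steps 1--3, applied to the new chain, again show that every late new label produces a record. \eop

The upper bounds use two lemmas, both under Assumption~\ref{A}. The first adapts the splitting idea of Nummelin (1978) to a pair of paths. Let $k_n$ be the density of $(Z_0,Z_n)$. The norm of $K^n-\Pi$ decays exponentially on $L^2$, and by Riesz--Thorin interpolation also on $L^p$. The same holds for $K^*$, so
\begin{equation}\label{mix}
\|k_n-1\|_p\le Ce^{-cn}.
\end{equation}

\begin{lemma}\label{exchange}
Let $Y_1,\ldots,Y_D$ and $Y_1',\ldots,Y_D'$ be independent stationary paths, and let $S$ be the set of all their points. The laws of $(Y_1,Y_1',S,Y_D,Y_D')$ and $(Y_1,Y_1',S,Y_D',Y_D)$ are within $Ce^{-cD}$ in total variation. This remains true if the earlier histories of the paths are appended to both vectors.
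\end{lemma}

\pf{Proof:} Put $\kappa(x,x';y,y')=\min\{k(x,y)k(x',y'),\,k(x,y')k(x',y)\}$. This function is not zero almost everywhere, because the integral of the product of the four factors is
\[
\iint\Big\{\int k(x,y)k(x',y)\,d\pi(y)\Big\}^2d\pi(x)\,d\pi(x')\ge1.
\]
Mark a step $(x,x')\to(y,y')$ with probability $\kappa/\{k(x,y)k(x',y')\}$. Exchange the two paths from the arrival of the first marked step onward. Since $\kappa$ is symmetric in $(y,y')$, this preserves the joint law. It also preserves $Y_1$, $Y_1'$ and $S$, and exchanges the endpoints.

The probability of no mark is $\langle1,\tilde K^{D-1}1\rangle$, where $\tilde K$ has kernel $k\otimes k-\kappa$. Since $0\le\tilde K\le K\otimes K$ as kernels,
\[
\|\tilde K^{2n+1}\|\le\|(K\otimes K)^n\tilde K(K\otimes K)^n\|\longrightarrow\langle1,\tilde K1\rangle<1.
\]
So that probability decays exponentially. The last statement follows from the Markov property. \eop

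\begin{lemma}\label{broken}
Let $D\ge2$, $a_j=Z_{jD}$ for $0\le j\le M$, and $b_j=Z_{jD+1}$ for $0\le j<M$. The law of $(a,b,S_{MD})$ is within $CMe^{-cD}$ in total variation of a law $P_*$ with the following properties. The pairs $(a_j,b_j)$, $0\le j<M$, are i.i.d.\ with density $k$, and $a_M\sim\pi$ is independent of them. The conditional law of $S_{MD}$ given $(a,b)$ depends only on the sets $\{a_1,\ldots,a_M\}$ and $\{b_0,\ldots,b_{M-1}\}$.
\end{lemma}

\pf{Proof:} Let $\Lambda_{b,a}$ be a version of the law of $S_D$ given $Z_1=b$ and $Z_D=a$. Given $(a,b)$, the set $S_{MD}$ is a union of independent sets with laws $\Lambda_{b_{j-1},a_j}$. In the density of $(a,b)$, replace each factor $k_{D-1}(b_{j-1},a_j)$ by one. By \eqref{mix}, this costs $CMe^{-cD}$, and it gives the required law of $(a,b)$.

Let $\Delta(b,b',a,a')$ be the total variation distance between the unions formed with $(\Lambda_{b,a},\Lambda_{b',a'})$ and with $(\Lambda_{b,a'},\Lambda_{b',a})$. Lemma~\ref{exchange} and \eqref{mix} give $\int\Delta\,d\pi^{\otimes4}\le Ce^{-cD}$. Under the new law, any two $a$'s and two $b$'s have a joint density of $L^p$ norm at most $\|k\|_p^2$. By H\"older's inequality, exchanging the endpoints assigned to two blocks therefore costs $Ce^{-cD}$, whatever the current assignment. Any permutation of $a_1,\ldots,a_M$ in the conditional law thus costs $CMe^{-cD}$. Averaging over all permutations gives $P_*$. \eop

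\pf{Proof of Proposition \ref{upper}:} Assume that $\epsilon<1$ and $t$ is large. Put $D=\lceil\log^2t\rceil$ and $M=\lfloor t/D\rfloor$. Apply Lemma~\ref{broken} to the last $MD$ observations, generating the earlier ones from $a_0$, and work under $P_*$.

Let $\varphi_i$ be the conditional probability that $a_i$ is chosen, given $a_1,\ldots,a_M$ and $b_1,\ldots,b_{M-1}$. It is a fixed function of $a_i$ and of these two unordered sets, and $\sum_{i=1}^M\varphi_i\le2$. Since $\epsilon$ is arbitrary, it suffices to prove $\E_*\varphi_M\le CM^{1-p+\epsilon}$.

\step{Step 1: rematching.} Give $a_M$ a partner $b_M$, so that all pairs are i.i.d. Set
\[
\tau=M^{1-\epsilon},\quad\tilde k=k\ind\{k\le\tau\},\quad
\chi_j=\ind\{k(a_j,b_j)\le\tau\},\quad
Q_{ij}=\frac{\tilde k(a_i,b_j)\chi_j}{2M},
\]
for $1\le i,j\le M$. Then $\|\tilde k\|_2^2\le C\tau^{2-p}$ and $P_*(\chi_j=0)\le C\tau^{1-p}$.

Fix an integer $L\ge6/\epsilon$ and disjoint sets $I_1,\ldots,I_L\subset\{1,\ldots,M-1\}$ of size $m=\lfloor(M-1)/L\rfloor$. For $j_0=M$ and $j_l\in I_l$, put $w(\mathbf j)=\prod_{l=1}^LQ_{j_{l-1}j_l}$. Multiply $w(\mathbf j)$ by the densities of the pairs $j_1,\ldots,j_L$. Up to a constant, the result is the product of $\tilde k(a,b)$ over all neighbors in the list
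\[
a_M,\ b_{j_1},\ a_{j_1},\ \ldots,\ b_{j_L},\ a_{j_L}.
\]
Reversing the list preserves this product and the two unordered sets. Hence
\begin{equation}\label{rematch}
\E_*\{\varphi_Mw(\mathbf j)\}=\E_*\{\varphi_{j_L}w(\mathbf j)\}.
\end{equation}

\step{Step 2: the total weight.} Define $T_0=1$, $g_1=\tilde k(a_M,\cdot)$, and
\[
T_l=\frac1m\sum_{j\in I_l}g_l(b_j)\chi_j,\qquad
g_{l+1}=\frac1m\sum_{j\in I_l}g_l(b_j)\chi_j\tilde k(a_j,\cdot).
\]
Thus $T_L=(2M/m)^L\sum_{\mathbf j}w(\mathbf j)$. Its mean is the probability that $k\le\tau$ on all $2L$ steps of a stationary path alternating between $K$ and $K^*$. So $\E_*T_L\ge1-C\tau^{1-p}$.

Condition on $a_M$ and the groups before $I_l$. The mean of $T_l$ is at most $\Pi g_l\le T_{l-1}$, and its variance is at most $\|g_l\|_2^2/m$. The mean of $g_{l+1}$ is at most $K^*Kg_l$ pointwise, and its integrated variance is at most $\tau\|g_l\|_2^2/m$. By induction, $\E_*\|g_l\|_2^2\le2^l\|\tilde k\|_2^2$ and $\E_*T_L^2\le1+C\tau^{2-p}/m$. Consequently $\E_*(T_L-1)^2\le C\tau^{1-p}$. Using \eqref{rematch} and the exchangeability of the pairs,
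\begin{equation}\label{reduce}
\E_*\varphi_M\le P_*(T_L<1/2)+2\E_*(\varphi_MT_L)
\le C\tau^{1-p}+\frac CM\,\E_*\sum_i\max_j(Q^L)_{ij}.
\end{equation}

\step{Step 3: a trace bound.} Given the $i$th pair, the off-diagonal entries in row $i$ are independent, are at most $M^{-\epsilon}$, and have total mean at most $1/2$. The same holds for column $i$. By the Chernoff bound, all row and column sums are at most one outside an event of probability $2M\exp(-cM^\epsilon)$. That event contributes negligibly, since the sum in \eqref{reduce} never exceeds $M^{L+1}$. Outside it, $\|Q\|\le1$.

We use an approximate form of the familiar fact that the trace of a stochastic matrix is at most its rank. Let $j(i)$ maximize $(Q^L)_{ij}$, and put $J_{ji}=\ind\{j=j(i)\}$. The sum in \eqref{reduce} is $\mathrm{tr}(JQ^L)$. This nonnegative matrix has column sums at most one, so its eigenvalues have modulus at most one.

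Let $r=1+\lceil M^{6/L}\|Q\|_{\rm HS}^2\rceil$, and write $s_i$ for decreasing singular values. Then $s_{Lr+1}(Q^L)\le s_{r+1}(Q)^L\le M^{-3}$. Since $\|J\|\le M^{1/2}$, we have $s_i(JQ^L)\le M^{1/2}$ for all $i$, and $s_i(JQ^L)\le M^{-5/2}$ for $i>Lr$. Weyl's inequality bounds the product of the $n$ largest eigenvalue moduli by that of the $n$ largest singular values (Bhatia, 1997, Chapter~II). If $2Lr\le M$, it shows that the $(2Lr)$th largest modulus is at most $1/M$. In either case, $\mathrm{tr}(JQ^L)\le2Lr+1$.

Finally, $\E_*\|Q\|_{\rm HS}^2\le(M^2+M\tau)\|\tilde k\|_2^2/(4M^2)\le CM^{2-p}$. Substitution in \eqref{reduce} gives $\E_*\varphi_M\le CM^{1-p+\epsilon}$. Summing over $t$ bounds $\E N_n$. \eop

The next three lemmas assume the hypotheses of Proposition~\ref{renyi}, which are invariant under time reversal. The operator $K$ is then compact, and $\|K-\Pi\|<1$ on $L^2$. Indeed, otherwise there would be nonconstant $f,g$ with $f(Z_0)=g(Z_1)$ almost surely, contradicting $k>0$. In particular, Assumption~\ref{A} holds. By interpolation, we may decrease $p>2$ so that $K^*K-\Pi$ and $KK^*-\Pi$ have norm less than one on $L^p$. Fix
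\[
1/p<\beta<\beta'<1/2,\qquad\theta=p\beta>1,\qquad\nu=1-1/p>1/2.
\]
Note that $\beta+\nu>1$ and $\beta+\theta\nu=\theta$. We write $e_h$ for errors bounded by $C\exp(-c\log^2h)$.

Let $P^t$ be the law under which $(Z_i)_{i\le t}$ and $(Z_i)_{i>t}$ are independent, each with its original law. Since $dP/dP^t=k(Z_t,Z_{t+1})$, H\"older's inequality gives
\begin{equation}\label{holder}
\E\Phi\le C(\E^t\Phi)^\nu,\qquad0\le\Phi\le1.
\end{equation}
Let $\mathcal G_{t,h}$ be generated by $(Z_i)_{i\le t}$, by $(Z_i)_{i\ge t+h}$, and by the unordered set $\{Z_{t+1},\ldots,Z_{t+h}\}$. On this $\sigma$-field, the cut is hard to detect even with rare events.

\begin{lemma}\label{cut}
Let $0\le\Phi\le1$ be $\mathcal G_{t,h}$-measurable, $u=\E\Phi$ and $v=\E^t\Phi$. Then
\begin{equation}\label{cut1}
u\le C(v+h^{-\theta}),\qquad v\le C(u+h^{-\theta}),\qquad
|u-v|\le Ch^{-\beta}(v+h^{-\theta})^\nu.
\end{equation}
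Moreover, there is a function $0\le\psi\le1$ of $(Z_{t+1},\ldots,Z_{t+h})$ such that
\begin{equation}\label{cut2}
\E\psi\le Ch^{-\theta},\qquad\E\{\Phi(1-\psi)\}\le2v+Ch^{-\beta}v^\nu+e_h.
\end{equation}
\end{lemma}

\pf{Proof:} We may take $t=0$ and $h$ large. Put $D=L=\lceil\log^2h\rceil$ and $M=\lfloor h/D\rfloor$. Choose groups $I_1,\ldots,I_L$ as in the preceding proof, now of size $m\asymp h/\log^4h$. Let $a'\sim\pi$ be independent of everything else.

By the Markov property, the conditional mean of $\Phi$ given $Z_0,\ldots,Z_{MD}$ has the form $\Phi_0(a_0,S_{MD},a_M)$, with the same $\Phi_0$ under $P$ and $P^0$. Put $\varphi(x)=\E_*\{\Phi_0(x,S_{MD},a_M)\mid a,b\}$. By Lemma~\ref{broken}, $u$ and $v$ are within $e_h$ of
\[
u_*=\E_*\varphi(a_0)\quad\text{and}\quad v_*=\E_*\varphi(a').
\]
Here $\varphi(x)$ depends only on $x$, $a_M$, and the sets $\{a_1,\ldots,a_{M-1}\}$ and $\{b_0,\ldots,b_{M-1}\}$.

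Let $G=\{a:\|k(a,\cdot)\|_p\le m^{\beta'}\}$, so that $\pi(G^c)\le Cm^{-p\beta'}$. Define
\[
A_lg=\frac1m\sum_{j\in I_l}g(b_j)\ind_G(a_j)k(a_j,\cdot),\quad
g_1=k(a',\cdot),\quad g_{l+1}=A_lg_l,\quad T=g_{L+1}(b_0).
\]
Expand $T$, and in each term reverse the list $a',b_{j_1},a_{j_1},\ldots,b_{j_L},a_{j_L},b_0,a_0$. As in \eqref{rematch},
\begin{equation}\label{rematch2}
\E_*\{T\varphi(a_0)\}=\E_*\{T\varphi(a')\}.
\end{equation}
We next show that
\begin{equation}\label{T}
(\E_*|T-1|^p)^{1/p}\le Ch^{-\beta}.
\end{equation}

Write $\tn{\cdot}$ for the norm of $L^p(P_*\otimes\pi)$, and put $\Delta_l=A_l-K^*K$. For deterministic $g$, the mean of $\Delta_lg$ is $-K^*(\ind_{G^c}Kg)$. This operator has norm at most one on $L^\infty$, and norm tending to zero on $L^2$ because $k\in L^2$. So its norm on $L^p$ tends to zero.

By the Marcinkiewicz--Zygmund inequality, a centered average of $m$ independent copies of a variable $Y$ has $L^p$ norm at most $Cm^{-1/2}\|Y\|_p$. Apply this pointwise and integrate. Adding the bias in each case, we obtain
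\begin{align*}
\tn{\Delta_lg}&\le\{Cm^{\beta'-1/2}+o(1)\}\|g\|_p=o(1)\|g\|_p,\\
\tn{\Delta_l1}&\le Cm^{-1/2}+\pi(G^c)^{1/p}\le Cm^{-\beta'},\\
\tn{\Pi\Delta_lg}&\le\{Cm^{-1/2}+\pi(G^c)^\nu\}\|g\|_p\le Cm^{-\beta'}\|g\|_p.
\end{align*}
Put $x_l=\tn{g_l-\Pi g_l}$ and $y_l=\tn{\Pi g_l-1}$. Since $g_l$ is independent of $A_l$, there is a constant $r_0<1$ such that, for large $h$,
\[
x_{l+1}\le r_0x_l+Cm^{-\beta'}(1+y_l),\qquad
y_{l+1}\le y_l+Cm^{-\beta'}(1+x_l+y_l).
\]
We have $x_1\le C$, $y_1=0$ and $Lm^{-\beta'}\to0$. Hence $x_l+y_l$ stays bounded for $l\le L+1$, and then $x_{L+1}+y_{L+1}\le C(r_0^L+Lm^{-\beta'})\le Ch^{-\beta}$. As $b_0\sim\pi$ is independent of $g_{L+1}$, this proves \eqref{T}.

Equations \eqref{rematch2} and \eqref{T} give $|u_*-v_*|\le Ch^{-\beta}(u_*^\nu+v_*^\nu)$. By Young's inequality, the right side is at most $(u_*+v_*)/3+Ch^{-\theta}$, and \eqref{cut1} follows.

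For \eqref{cut2}, define $T$ by the same formula on the original chain. Let $\psi$ be the average of $\ind\{T<1/2\}$ over $a'$, and note that it does not involve $Z_0$. Lemma~\ref{broken} and \eqref{T} give $\E\psi\le Ch^{-\theta}$. Also,
\[
\E\{\Phi(1-\psi)\}\le2\E_*\{T\varphi(a_0)\}+e_h
=2\E_*\{T\varphi(a')\}+e_h\le2v+Ch^{-\beta}v^\nu+e_h.
\]
\eop

\begin{lemma}\label{one}
Let $0\le f(S,z)\le1$ be measurable, and put $u_i=\E f(S_t,Z_i)$. Then
\begin{equation}\label{one1}
u_t\le\frac Ct\sum_{i\le t}u_i+Ct^{-\theta}.
\end{equation}
If $\sum_{z\in S}f(S,z)\le2$ for every $S$, then $|u_t-t^{-1}\sum_{i\le t}u_i|\le Ct^{-1-\gamma}$.
\end{lemma}

\pf{Proof:} Let $t^{1/4}\le i\le t-t^{1/4}$ and $h=t-i$. Both $f(S_t,Z_i)$ and $f(S_t,Z_t)$ are $\mathcal G_{i,h}$-measurable. Under $P^i$, the points $Z_i$ and $Z_t$ are the ends of two independent paths. By Lemma~\ref{exchange}, the two means under $P^i$ differ by at most $C\exp(-ct^{1/4})$. Thus \eqref{cut1} yields
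\[
u_t\le C(u_i+h^{-\theta}),\qquad|u_i-u_t|\le Ch^{-\beta}u_t^\nu+Ch^{-\theta}.
\]
Averaging the first bound over $t/3\le i\le2t/3$ proves \eqref{one1}. Under the additional hypothesis, $u_t\le C/t$. The second bound then sums to at most $Ct^{1-\beta-\nu}+Ct^{(1-\theta)/4}\le Ct^{-\gamma}$.

For $t-t^{1/4}<i<t$, condition on $Z_{i+1},\ldots,Z_t$ under $P^i$, and apply \eqref{one1} at time $i$. This gives $\E^if(S_t,Z_i)\le C/t$, so $u_i\le Ct^{-\nu}$ by \eqref{holder}. Time reversal gives the same bound for $i<t^{1/4}$. These indices contribute at most $Ct^{1/4-\nu}$ to $\sum_i|u_i-u_t|$, which is therefore at most $Ct^{-\gamma}$. \eop

In particular, $P(R_t=1)=2/t+O(t^{-1-\gamma})$. We now show that records do not cluster. Fix $0<\eta<1/2$ with $(2-\eta)\nu>1$ and $(1-\eta)\beta>1/p$. Put $h_0=\lceil t^\eta\rceil$ and $h_1=\lceil t^{1-\eta}\rceil$.

\begin{lemma}\label{cluster}
$P(R_t=1\text{ and }R_r=1\text{ for some }t<r<t+h_1)\le Ct^{-1-\gamma}$.
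\end{lemma}

\pf{Proof:} Let $w(S,z)=P(Z_t=z\mid S_t=S)$, and let $C_0$ be a large constant. For $f=\ind\{w>C_0/t\}$, we have $\sum_iu_i\le tu_t/C_0$. Hence \eqref{one1} gives $P\{w(S_t,Z_t)>C_0/t\}\le Ct^{-\theta}$. We may therefore replace $\{R_t=1\}$ by
\[
E=\{R_t=1,\ w(S_t,Z_t)\le C_0/t\}.
\]
Let $\mathcal F=\sigma(S_t,Z_{t+1},Z_{t+2},\ldots)$, which contains all later record events. Under $P^t$, the law of $Z_t$ given $\mathcal F$ is $w(S_t,\cdot)$. Thus
\begin{equation}\label{E}
P^t(E\mid\mathcal F)\le2C_0/t.
\end{equation}

\step{Short lags.} On $\mathcal F$, the density of $P$ with respect to $P^t$ is $\bar k=\sum_{z\in S_t}w(S_t,z)k(z,Z_{t+1})$. For the event $\{\bar k<1/C_0\}$ we have $u\le v/C_0$. The time-reversed form of \eqref{cut1}, with $h=t$, then gives $P(\bar k<1/C_0)\le Ct^{-\theta}$.

Let $B$ be the event of a record in $(t,t+2h_0)$, so that $P(B)\le Ct^{\eta-1}$. By \eqref{E},
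\[
P^t(E\cap B\cap\{\bar k\ge1/C_0\})\le(C/t)P(B)\le Ct^{\eta-2}.
\]
Now \eqref{holder} gives $P(E\cap B)\le Ct^{-\theta}+Ct^{-(2-\eta)\nu}$.

\step{Longer lags.} Let $h_0\le h\le h_1$ and $r\ge t+2h$. For any function $0\le\psi\le1$ of $(Z_{t+1},\ldots,Z_{t+h})$,
\begin{equation}\label{later}
\E^t(\psi R_r)\le(C/t)\E\psi+Ce^{-ch_0}.
\end{equation}
To see this, apply Lemma~\ref{exchange} to the last $h_0$ points of the independent paths ending at $t$ and at $r$. This leaves $\psi$ unchanged, and replaces $R_r$ by the indicator that $Z_t$ is chosen from $S_r$. Given $Z_{t+1},\ldots,Z_r$, that event has $P^t$-probability at most $C/t$ by \eqref{one1}.

Let $\Phi$ indicate that $E$ occurs and there is a record in $[t+2h,t+4h)$. It is $\mathcal G_{t,h}$-measurable. Combine \eqref{E} with \eqref{later}, first for $\psi=1$ and then for the function $\psi$ of Lemma~\ref{cut}. We get $\E^t\Phi\le Ch/t^2$ and $\E^t(\Phi\psi)\le Ct^{-2}$. By \eqref{cut2} and \eqref{holder},
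\[
\E\Phi\le\frac{Ch}{t^2}+Ch^{-\beta}\Big(\frac h{t^2}\Big)^\nu+e_h+Ct^{-2\nu}
\le C(t^{-1-\eta}+t^{-\beta-\nu}+t^{-2\nu}).
\]
Summing over the $O(\log t)$ values $h=2^jh_0\le h_1$ completes the proof. \eop

\pf{Proof of Proposition \ref{renyi}:} Let $B$ be an event determined by $(R_r)_{r>t}$. We claim that
\begin{equation}\label{final}
\big|P(\{R_t=1\}\cap B)-(2/t)P(B)\big|\le Ct^{-1-\gamma}.
\end{equation}
In the definition of $B$, substitute zero for $R_r$ whenever $t<r<t+h_1$. By Lemma~\ref{cluster} and the bound $P(R_r=1)\le C/r$, this changes the left side by at most $Ct^{-1-\gamma}$. So we may assume that $B$ depends only on $(R_r)_{r\ge t+h_1}$, and hence belongs to $\mathcal G_{t,h_1}$.

Since $P^t(R_t=1)\le C/t$ and $h_1^{-\theta}\le1/t$, \eqref{cut1} shows that replacing $P$ by $P^t$ in \eqref{final} costs at most
\[
Ch_1^{-\beta}t^{-\nu}+Ch_1^{-\beta}t^{-1}\le Ct^{-1-\gamma}.
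\]
Under $P^t$, the event $B$ is independent of $Z_t$ given $S_t$. The claim now follows from Lemma~\ref{one}, applied to $f(S,z)=\ind\{z\text{ is chosen from }S\}\,P^t(B\mid S_t=S)$.

By \eqref{final}, the law of $(R_r)_{r\ge t}$ is within $Ct^{-1-\gamma}$ of the product of Bernoulli$(2/t)$ and the law of $(R_r)_{r>t}$. Apply this successively for $t=t_0,\ldots,n$, and let $n\to\infty$, to obtain the total variation bound. The strong law and the central limit theorem hold for the independent indicators and are unaffected by finitely many terms. They transfer to $N_n$ on letting $t_0\to\infty$. \eop

\pf{Proof of Corollary \ref{gauss}:} We use the Feldman--H\'ajek theorem (Da Prato and Zabczyk, 2014, Chapter~2). Two Gaussian laws $N(m_1,\Sigma_1)$ and $N(m_2,\Sigma_2)$ are either singular or equivalent. They are equivalent exactly when $m_1-m_2\in\mathrm{ran}\,\Sigma_1^{1/2}$ and $\Sigma_2=\Sigma_1^{1/2}(I+A)\Sigma_1^{1/2}$, with $A$ Hilbert--Schmidt and $I+A$ invertible. Let $\mu_h$ be the law of $(X_0,X_h)$.

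Suppose that $\rho X_0\in\mathcal C$ almost surely. Then almost all transition laws are equivalent to $N(0,\Sigma)$, and so is their mixture $\pi$. Thus $\mu_1$ is equivalent to $\pi\otimes\pi$, and $k>0$. By the theorem, the canonical correlations of $X_0$ and $X_1$ satisfy $1>r_1\ge r_2\ge\cdots$ and $\sum_jr_j^2<\infty$. The density factorizes over the canonical pairs. Under $\mu_1$, the logarithm of its $j$th factor is $-\frac12\log(1-r_j^2)+r_j(U^2-V^2)/2$, with $U,V$ independent standard normal. Therefore
\[
\|k\|_p^p=\prod_j(1-r_j^2)^{-(p-1)/2}\{1-(p-1)^2r_j^2\}^{-1/2}<\infty
\]
whenever $(p-1)r_1<1$. This holds for some $p>2$, so Proposition~\ref{renyi} applies.

Now suppose that $P(\rho X_0\in\mathcal C)<1$. We claim that $\mu_1\perp\mu_h$ whenever $|h|\ge2$. If not, these laws are equivalent for some such $h$. If $h<0$, then $K$ is equivalent to $K^{*|h|}$ and, by transposition, $K^*$ is equivalent to $K^{|h|}$. Composition preserves almost everywhere equivalence of $\pi$-invariant kernels, so $K$ is equivalent to $K^{h^2}$. We may therefore take $h\ge2$.

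For $\pi$-almost every $x$, the laws $N(\rho x,\Sigma)$ and $N(\rho^hx,\sum_{j<h}\rho^j\Sigma\rho^{*j})$ are then equivalent. Hence
\[
(I-\rho^{h-1})\rho x\in\mathcal C,\qquad\rho\Sigma\rho^*\le\Sigma^{1/2}A\Sigma^{1/2},
\]
with $A$ nonnegative and Hilbert--Schmidt. By Douglas's factorization lemma, $\rho\Sigma^{1/2}=\Sigma^{1/2}A^{1/2}B$ for a bounded operator $B$. So $\rho$ acts compactly on $\mathcal C$. The operator $I-\rho^{h-1}$ is injective on $L^2[0,1]$, and by the Fredholm alternative it is a bijection of $\mathcal C$. It follows that $\rho x\in\mathcal C$ for almost every $x$, a contradiction.

By the claim, there is a symmetric Borel set that almost surely contains $(X_i,X_j)$ when $|i-j|=1$, and does not contain it when $|i-j|\ge2$. Join two sample curves if their pair lies in this set. The resulting graph is a path with ends $X_1$ and $X_t$. The rule that chooses the two vertices of smallest degree makes every time a record. \eop

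\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bai, Z. and T. Hsing (2005). The broken sample problem. \emph{Probability Theory and Related Fields} 131, 528--552.

Basrak, B., H. Planini\'c, and P. Soulier (2018). An invariance principle for sums and record times of regularly varying stationary sequences. \emph{Probability Theory and Related Fields} 172, 869--914.

Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

Da Prato, G. and J. Zabczyk (2014). \emph{Stochastic Equations in Infinite Dimensions} (2nd ed.). Cambridge University Press.

DeGroot, M. H., P. I. Feder, and P. K. Goel (1971). Matchmaking. \emph{Annals of Mathematical Statistics} 42, 578--593.

Falk, M., A. Khorrami Chokami, and S. A. Padoan (2020). Records for time-dependent stationary Gaussian sequences. \emph{Journal of Applied Probability} 57, 78--96.

Haiman, G. and M. L. Puri (1993). A strong invariance principle concerning the $J$-upper order statistics for stationary Gaussian sequences. \emph{Annals of Probability} 21, 86--135.

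Jiao, S., Y. Wu, and J. Xu (2025). The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.

Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{Journal of Mathematics and Mechanics} 17, 373--401.

L\'opez-Pintado, S. and J. Romo (2009). On the concept of depth for functional data. \emph{Journal of the American Statistical Association} 104, 718--734.

Mart\'inez-Hern\'andez, I. and M. G. Genton (2019). Functional time series analysis based on records. arXiv:1909.06083. Numbering refers to the version with this title.

Narisetty, N. N. and V. N. Nair (2016). Extremal depth for functional data and applications. \emph{Journal of the American Statistical Association} 111, 1705--1714.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 43, 309--318.

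R\'enyi, A. (1962). Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Annales de la Facult\'e des Sciences de l'Universit\'e de Clermont} 8, 7--13.

Steinhaus, H. (1936). La courbe de Peano et les fonctions ind\'ependantes. \emph{Comptes Rendus de l'Acad\'emie des Sciences, Paris} 202, 1961--1963.

\endgroup
\end{document}
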